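# The Optimal Sample Complexity of Supervised Learning with Quantum Hamiltonian Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian embedding model classifies data with a low-energy state of a parameterized Hamiltonian built from the training set. For $n$ qubits, $M$ parameters and Lipschitz constant $L$, the known generalization bound requires $O((n+M\log(L/\varepsilon))/\varepsilon^2)$ examples, however low the training energy is. In this work, we determine the worst-case sample complexity up to universal constants. Under the same assumptions, at training energy $\gamma$ and constant confidence, a number of examples of order

$$
\frac{\gamma+\varepsilon}{\varepsilon^2}\left[n+M\log(2+L)+\min\left\{\sqrt{nM\log\tfrac1{\gamma+\varepsilon}},\ nM\right\}\right]
$$

is sufficient. For $L\ge1$ and $M\le 2^{n/4}$, we prove a matching lower bound for every training procedure that outputs a state and a parameter vector. At zero training energy, the dependence on the accuracy improves quadratically. The last term in brackets couples the number of qubits to the number of parameters. It is caused by noncommutativity and disappears when the Hamiltonian terms commute. For shallow local encodings, we also obtain a bound that depends only on the size of a light cone.

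## 1. Introduction

Generalization bounds tell us how much data a quantum machine learning model needs before its training performance can be trusted. Molteni, Jeon and coauthors recently introduced Hamiltonian embeddings [MJB+26], in which both an $n$-qubit state and $M$ encoding parameters are learned by minimizing the energy of a data-dependent Hamiltonian. Their Theorem 2 bounds the operator-norm distance between the training and population Hamiltonians, uniformly in the parameters. Their Corollary 3 deduces that the classification risk is at most twice the training energy plus $\varepsilon$, with probability $1-\delta$, once the number of examples satisfies

$$
N\ge\frac{128}{\varepsilon^2}\left[\log\frac{2^{n+1}}{\delta}+M\log\frac{24L}{\varepsilon}\right].\tag{1}
$$

An operator-norm bound treats the whole spectrum alike, whereas training only uses its low end.

In this work, we compare the two Hamiltonians with an error proportional to the energy, and we show that the resulting sample complexity is optimal. The answer differs from what the usual tools suggest. Consider $M=n$, constant $L\geq 1$ and $\delta$, zero training energy, and $\varepsilon\ge2^{-n^2}$.

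| Setting | Number of examples |
|---|---|
| Bound of [MJB+26] | $O(n\log(1/\varepsilon)/\varepsilon^2)$ |
| Routine refinement by a matrix Chernoff bound and a net | $O(n\log(1/\varepsilon)/\varepsilon)$ |
| This work, general terms | $\Theta(n\sqrt{\log(1/\varepsilon)}/\varepsilon)$ |
| This work, commuting terms | $O(n/\varepsilon)$ |

The square root comes from a tradeoff between qubits and parameters. Many quantum states can be nearly orthogonal, and a small parameter-dependent rotation can make a near orthogonality exact. The more qubits are spent on reducing overlaps, the more such rotations fit in the parameter space. Our lower bound exploits this effect, and our upper bound shows that no model can exploit it further.

Besides [MJB+26], the closest result is that of Ye et al. [YGH+25], who bound the energy gap by $O(\sqrt{n/N})$ for a fixed encoding. The linear dependence on $n$ goes back to Aaronson [Aar07]. For parameterized circuits, covering arguments give $N^{-1/2}$ rates in terms of the number of trainable gates [CHC+22]. Ryu, Hur and Park [RHP26] obtain margin bounds of that order with an additive term for a trainable encoding. Faster rates at small loss are a classical subject [BBM05, SST10]. For binary classes, proper learners can be forced to pay a full factor $\log(1/\varepsilon)$ [DS14, BHMZ20, HLZ24]. To our knowledge, neither the upper nor the lower bound with the mixed term was known.

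The paper proceeds as follows.

- Section 2 recalls the model and its assumptions.
- Section 3 states the generalization bound, the matching lower bound, and the consequences for commuting and shallow encodings.
- Section 4 discusses the scope of the results. All proofs are in Appendices A–C.

## 2. Hamiltonian embedding model

We use the setting of [MJB+26]. The training set $\mathcal T$ consists of $N$ independent examples $z=(x,y)$, with $x\sim\mathcal D$ and $y=f(x)\in\{0,1\}$. A model is specified by $n$-qubit unitaries $U(x,\alpha)$, for $\alpha\in\Theta=[-1,1]^M$, and positive operators with $O(0)+O(1)=I$. Each example contributes the term

$$
E_z(\alpha)=I-U^\dagger(x,\alpha)O(y)U(x,\alpha).
$$

The training and population Hamiltonians are

$$
H_{\mathcal T}(\alpha)=\frac1N\sum_{z\in\mathcal T}E_z(\alpha),\qquad H_{\mathcal D}(\alpha)=\mathbb E_z\,E_z(\alpha).
$$

As in [MJB+26], we assume that, for all $z,\alpha,\beta$,

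$$
0\preceq E_z(\alpha)\preceq I,\qquad \|E_z(\alpha)-E_z(\beta)\|\le L\|\alpha-\beta\|_\infty.\tag{2}
$$

For a density matrix $\rho$, the empirical and population energies are

$$
\widehat C(\rho,\alpha)=\operatorname{Tr}[\rho H_{\mathcal T}(\alpha)],\qquad C(\rho,\alpha)=\operatorname{Tr}[\rho H_{\mathcal D}(\alpha)].
$$

Training aims to minimize $\widehat C$, and we write $C^\star=\min_{\rho,\alpha} C(\rho,\alpha)$. The predicted label maximizes $\operatorname{Tr}[O(y)U\rho U^\dagger]$, and the risk $R(\rho,\alpha)$ is the probability that it is wrong. A misclassified example has $\operatorname{Tr}[\rho E_z(\alpha)]\ge1/2$, so

$$
R(\rho,\alpha)\le2C(\rho,\alpha).\tag{3}
$$

Throughout, $n,M\ge1$, logarithms are natural, $\log_+=\max\{\log,0\}$, and $\lesssim$ hides a universal constant.

## 3. Generalization properties of the model

The number of examples needed at energy scale $s>0$ is governed by

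$$
\Lambda(s)=n+M\log(2+L)+\min\left\{\sqrt{nM\log_+(1/s)},\ nM\right\}.\tag{4}
$$

This function is nonincreasing and remains bounded as $s\to0$.

### 3.1 Generalization bounds

Our main upper bound is an operator inequality, so it covers exact and approximate ground states alike.

**Theorem 1 (Uniform relative energy bound).** *There is a universal constant $c_1$ with the following property. Let $E_z(\alpha)$ be any family of $n$-qubit operators satisfying (2), and let $s>0$, $\eta\in(0,1]$, $\delta\in(0,1)$. If*

$$
N\ge c_1\,\frac{\Lambda(s)+\log(1/\delta)}{\eta^2s},
$$

*then, with probability at least $1-\delta$, every $\alpha\in\Theta$ satisfies*

$$
-\eta\big(H_{\mathcal D}(\alpha)+sI\big)\preceq H_{\mathcal T}(\alpha)-H_{\mathcal D}(\alpha)\preceq\eta\big(H_{\mathcal D}(\alpha)+sI\big).\tag{5}
$$

The case $s=1$ gives

$$
\sup_\alpha\|H_{\mathcal T}(\alpha)-H_{\mathcal D}(\alpha)\|\lesssim\sqrt{\frac{n+M\log(2+L)+\log(1/\delta)}{N}}.
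$$

Up to a constant, this is Theorem 2 of [MJB+26] without the discretization error and the term $M\log(1/\varepsilon)$. Ordinary chaining would also give this case. The new content lies at small $s$, and it yields the following guarantee.

**Corollary 2 (Energy-dependent risk bound).** *Let $\gamma\in[0,1]$ and $\varepsilon,\delta\in(0,1)$. Suppose that*

$$
N\ge64c_1\,\frac{\gamma+\varepsilon}{\varepsilon^2}\left[\Lambda(\gamma+\varepsilon)+\log\frac1\delta\right].\tag{6}
$$

*Then both of the following hold with probability at least $1-\delta$.*

1. *Every pair $(\rho,\alpha)$ with $\widehat C\le\gamma+\varepsilon$ satisfies $|C-\widehat C|\le\varepsilon/2$ and $R\le2\widehat C+\varepsilon$.*
2. *If $C^\star\le\gamma$, every minimizer of $\widehat C$ satisfies $C\le C^\star+\varepsilon$.*

Since $s\Lambda(s)\lesssim n+M\log(2+L)$ for $s\le2$, requirement (6) is never more than a constant multiple of (1) in the range $\varepsilon\le4L$ of [MJB+26]. At zero training energy and for a fixed model, it is $O(1/\varepsilon)$ in place of $O(\varepsilon^{-2}\log(1/\varepsilon))$.

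### 3.2 Optimality of the bound

A *learner* is any possibly randomized map from training sets to pairs $(\rho,\alpha)$. It may know the model and use unlimited computation.

**Theorem 3 (Matching lower bound).** *There is a universal constant $c_2>0$ with the following property. Let $n\ge2$, $M\le2^{n/4}$, $L\ge1$, $0\le\gamma\le1/4$, $0<\varepsilon\le1/32$ and $0<\delta\le1/8$. Suppose that*

$$
N\le c_2\,\frac{\gamma+\varepsilon}{\varepsilon^2}\left[\Lambda(\gamma+\varepsilon)+\log\frac1\delta\right].
$$

*Then there are a Hamiltonian embedding model satisfying (2), with a single-qubit readout, and a finite set of input distributions, each with $C^\star=\gamma$, such that:*

1. *For every learner, under one of these distributions, the output has $C>C^\star+\varepsilon$ with probability greater than $\delta$.*
2. *If $\gamma=0$, then under one of these distributions, with probability greater than $\delta$, some $H_{\mathcal T}(\alpha)$ has a zero-energy ground state with risk $R>\varepsilon$.*

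In this range, (6) is therefore optimal simultaneously in $n,M,L,\gamma,\varepsilon$ and $\delta$. Minimizing the ground-state energy is a minimax-optimal way to reach low population energy. At zero training energy, the risk guarantee is optimal as well.

### 3.3 Commuting and shallow encodings

The mixed term in (4) is necessary only because the terms can fail to commute.

**Corollary 4 (Commuting terms).** *If the operators $E_z(\alpha)$, over all $z$ and $\alpha$, commute pairwise, then Theorem 1 and Corollary 2 hold, with a larger universal constant, when $\Lambda$ is replaced by $n+M\log(2+L)$.*

Locality gives a different saving.

**Corollary 5 (Shallow encodings).** *Suppose that $E_z(\alpha)=\sum_ja_jE_z^{(j)}(\alpha)$, for a fixed probability vector $(a_j)$, and that each term satisfies (2) with constant $L'$. Suppose that each term acts on at most $k$ qubits and depends on at most $m$ parameters, and that these sets of qubits and parameters do not depend on $z$ or $\alpha$. Then Theorem 1 and Corollary 2 hold, with a larger universal constant, when $(n,M,L)$ in (4) is replaced by $(k,m,L')$.*

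For example, the experiments of [MJB+26] use a three-layer circuit with $M=12n(d+1)$ parameters, where $d$ is the number of features, and the readout $n^{-1}\sum_jZ_j$. For bounded features, each light cone has $k=O(1)$, $m=O(d)$ and $L'=O(d)$. The sample requirement becomes

$$
O\!\left(\frac{\gamma+\varepsilon}{\varepsilon^2}\left[d\log(2+d)+\log\frac1\delta\right]\right),
$$

whereas (1) is at least of order $nd/\varepsilon^2$.

## 4. Discussion

We have determined how many examples are needed, in the worst case, to learn a state together with the parameters of its Hamiltonian. At constant energy, the costs of the state and of the parameters add. At low energy there is a third cost, absent for commuting terms, which grows like $\sqrt{nM\log(1/s)}$ and saturates at $nM$.

The results are statistical and do not address the cost of preparing ground states. We have not optimized the constants. The lower bound concerns learners that return a state and parameters of the given model, and its algorithm-independent part concerns the energy. It leaves open whether a special choice among zero-energy states can achieve a better classification risk. We also leave open the exact rate for $L<1$ and for $M>2^{n/4}$.

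## References

[Aar07] S. Aaronson. The learnability of quantum states. *Proc. R. Soc. A* 463, 2007.

[Aar18] S. Aaronson. Shadow tomography of quantum states. *STOC*, 2018.

[AK04] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

[BBM05] P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Ann. Statist.* 33, 2005.

[BCWW01] H. Buhrman, R. Cleve, J. Watrous and R. de Wolf. Quantum fingerprinting. *Phys. Rev. Lett.* 87, 167902, 2001.

[BHMZ20] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[CHC+22] M. Caro et al. Generalization in quantum machine learning from few training data. *Nat. Commun.* 13, 4919, 2022.

[DS14] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

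[HLZ24] S. Hanneke, K. G. Larsen and N. Zhivotovskiy. Revisiting agnostic PAC learning. arXiv:2407.19777, 2024.

[MJB+26] R. Molteni, M. Jeon, P. Braccia et al. Supervised learning with quantum Hamiltonian embeddings. arXiv:2610.26833, 2026.

[Oss87] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 1987.

[RHP26] J.-Y. Ryu, T. Hur and D. K. Park. Margin-based generalization for quantum machine learning with classical data encoding. arXiv:2610.24426, 2026.

[SST10] N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[YGH+25] Q. Ye et al. Quantum automated learning with provable and explainable trainability. arXiv:2502.05264, 2025.

## Appendix A. Relative energy bounds

For a pair $\theta=(\rho,\alpha)$, let $\ell_\theta(z)=\operatorname{Tr}[\rho E_z(\alpha)]$. Write $P$ for the population average, $P_N$ for the training average, and $\Delta=P_N-P$. For $s\in(0,1]$, define

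$$
\mathcal F_s=\{\theta:P\ell_\theta\le s\},\qquad \Phi(u)=\sqrt{\frac{su}N}+\frac uN,\qquad\tau=\log\frac1s,\qquad h_j=4^{-j}.
$$

The set $\mathcal F_s$ is compact, and we may assume it is nonempty. Theorem 1 will follow from a bound at one energy level.

**Lemma 6.** *With probability at least $1-\delta$,*

$$
\sup_{\theta\in\mathcal F_s}|\Delta\ell_\theta|\lesssim\Phi\big(\Lambda(s)+\log(1/\delta)\big).
$$

The difficulty is that rounding $\alpha$ to a coarse net can raise the energy far above $s$, while a net fine enough to prevent this costs $M\tau$. We give two ways to remove the extra energy after coarse rounding, one for each term of the minimum in (4). Both use the following consequence of Lieb's concavity theorem.

**Theorem 7 (Lemma 3.4 in [Tro12]).** *For independent bounded random Hermitian matrices $Y_k$ of the same size,*

$$
\mathbb E\operatorname{Tr}\exp\Big(\sum_kY_k\Big)\le\operatorname{Tr}\exp\Big(\sum_k\log\mathbb Ee^{Y_k}\Big).
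$$

### A.1 Chains of observables

**Definition 8.** A *chain with budget $\Gamma\ge1$* is a sequence of finite families $\mathcal X_j$, $j\ge1$, chosen independently of the training set. The members of $\mathcal X_j$ are maps from examples to Hermitian $d_j\times d_j$ matrices, and

$$
\log(d_j|\mathcal X_j|)\le2^j\Gamma.
$$

We require that, for every $\theta\in\mathcal F_s$, there are $X_j\in\mathcal X_j$ and density matrices $\sigma_j$, independent of $z$, such that

$$
\ell_\theta(z)=\sum_{j\ge1}\operatorname{Tr}[\sigma_jX_j(z)],\qquad\sup_z\|X_j(z)\|\le100h_j,\qquad P\operatorname{Tr}[\sigma_jX_j^2]\le100h_js.\tag{7}
$$

**Lemma 9.** *If a chain with budget $\Gamma$ exists, then $\sup_{\mathcal F_s}|\Delta\ell_\theta|\lesssim\Phi(\Gamma+\log(1/\delta))$ with probability at least $1-\delta$.*

*Proof.* Discard any members of $\mathcal X_j$ that violate the norm bound in (7). Fix $X\in\mathcal X_j$ and $0<\lambda\le1/(100h_j)$. We first repeat the standard matrix Bernstein calculation. Since $\log x\le x-1$, and $e^y\le1+y+y^2$ for $|y|\le1$,

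$$
\log Pe^{\lambda X}\preceq\lambda PX+\lambda^2P(X^2).
$$

Apply Theorem 7 to the $N$ matrices $\lambda X(z)$, $z\in\mathcal T$, together with the deterministic summand $-N\lambda PX-N\lambda^2P(X^2)$. Monotonicity of $\operatorname{Tr}\exp$ gives

$$
\mathbb E\operatorname{Tr}\exp\big(N\lambda\Delta X-N\lambda^2P(X^2)\big)\le d_j.
$$

The same holds for $-X$. By Markov's inequality, for $a>0$ both inequalities

$$
\pm\Delta X\preceq\lambda P(X^2)+\frac a{N\lambda}I\tag{8}
$$

hold except with probability $2d_je^{-a}$.

Put $u=\Gamma+\log(2/\delta)$, and at level $j$ choose

$$
a_j=2^{j+1}u,\qquad\lambda_j=\frac1{100h_j}\min\left\{1,\sqrt{\frac{h_ja_j}{Ns}}\right\}.
$$

The probability that (8) fails for some $j$ and $X\in\mathcal X_j$ is at most $\sum_j\delta e^{-2^j\Gamma}\le\delta$. Otherwise, taking the trace of (8) against $\sigma_j$ gives

$$
|\Delta\operatorname{Tr}[\sigma_jX_j]|\le101\,\Phi(h_ja_j)=101\,\Phi(2^{1-j}u).
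$$

The series in (7) converges uniformly, and $\sum_j\Phi(2^{1-j}u)\lesssim\Phi(u)$. ∎

### A.2 A chain on copies of the state

The first construction averages the energy over several copies of $\rho$ and subtracts a threshold. The energy introduced by rounding rarely exceeds this threshold. Amplification on copies is familiar from state learning [Aar18], and truncation at each level from scalar chaining [Oss87]. Here we balance the number of copies against the resolution of the net.

**Lemma 10.** *There is a chain with budget $\Gamma\lesssim n+M\log(2+L)+\sqrt{nM\tau}$.*

*Proof.* Let $J\ge1$ be the least integer with $4^Jn\ge M\tau$. Then

$$
n2^J+M\tau2^{-J}\le2n+3\sqrt{nM\tau}.\tag{9}
$$

For $j\ge0$, set

$$
m_j=\max\{1,2^{J-j}\},\qquad\mu_j=\frac{h_j}6(h_js)^{1/m_j}.
$$

We have $\mu_j\le h_j$ for all $j$, and $\mu_j\le h_js$ for $j\ge J$. Divide $\Theta$ into $\lceil L/\mu_j\rceil^M$ equal cubes. Fix $\theta=(\rho,\alpha)\in\mathcal F_s$, and let $\alpha_j$ be the center of a cube containing $\alpha$. By (2), $\|E_z(\alpha_j)-E_z(\alpha)\|\le\mu_j$.

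*The observables.* On $r$ copies of the system, let $\overline E_{z,r}(\beta)$ be the average of the $r$ operators that apply $E_z(\beta)$ to one copy. For $0\le j\le J$, put $r_j=m_j/h_j=2^{J+j}$ and

$$
G_j(z)=\begin{cases}\big(\overline E_{z,r_j}(\alpha_j)-h_jI\big)_+,&j<J,\\[2pt] \overline E_{z,r_J}(\alpha_J),&j=J,\end{cases}
$$

where $(\cdot)_+$ is the positive part. Note that $G_0=0$. Let $g_j(z)$ and $V_j(z)$ be the mean and variance of $G_j(z)$ in the state $\rho^{\otimes r_j}$. We claim that, for every $z$,

$$
0\le g_j\le2\ell_\theta+h_js,\qquad V_j\le2h_j\ell_\theta+h_js.\tag{10}
$$

Measure $E_z(\alpha_j)$ on each copy. The outcomes are independent, lie in $[0,1]$, and have a common mean $u$ with $|u-\ell_\theta(z)|\le\mu_j$. Their average $\overline Y$ has variance at most $u/r_j\le h_ju$. The observable $G_j(z)$ is distributed as $(\overline Y-h_j)_+$ if $j<J$, and as $\overline Y$ if $j=J$. A 1-Lipschitz map does not increase variance, so in both cases

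$$
g_j\le u,\qquad V_j\le h_ju.
$$

If $j=J$, then $u\le\ell_\theta+h_js$, and (10) follows. If $u\ge2\mu_j$, then $u\le2\ell_\theta$, and (10) follows again. In the remaining case, $j<J$ and $u<2\mu_j<h_j$. The scalar Chernoff bound then gives

$$
\max\{g_j,V_j\}\le\Pr[r_j\overline Y\ge m_j]\le\left(\frac{eu}{h_j}\right)^{m_j}\le\left(\frac{6\mu_j}{h_j}\right)^{m_j}=h_js.
$$

This proves (10). In particular, $Pg_j\le3s$ and $PV_j\le3h_js$.

*The increments.* For $1\le j\le J$ we have $r_j=2r_{j-1}$, so we can define

$$
X_j=G_j-\tfrac12(G_{j-1}\otimes I+I\otimes G_{j-1}),\qquad\sigma_j=\rho^{\otimes r_j}.
$$

For $j>J$, take $X_j(z)=E_z(\alpha_j)-E_z(\alpha_{j-1})$ and $\sigma_j=\rho$. For $j\le J$, the mean of $X_j$ is $g_j-g_{j-1}$. These means sum to $\operatorname{Tr}[\rho E_z(\alpha_J)]$, so the full series telescopes to $\ell_\theta(z)$.

Let $1\le j\le J$. The operator $G_j$ is within $h_j+\mu_j\le2h_j$ of $\overline E_{z,r_j}(\alpha)$. The average of the two copies of $G_{j-1}$ is within $2h_{j-1}$ of that same operator. Hence $\|X_j\|\le10h_j$. The standard deviation in a fixed state is a seminorm on Hermitian operators, so

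$$
\operatorname{Tr}[\sigma_jX_j^2]\le(g_j-g_{j-1})^2+2V_j+2\cdot\frac{V_{j-1}}2\le10h_j(g_j+g_{j-1})+2V_j+V_{j-1}.
$$

Its population average is at most $78h_js$. For $j>J$, we have $\|X_j\|\le\mu_j+\mu_{j-1}\le5h_js$. Thus (7) holds at every level.

*The budget.* The map $X_j$ is determined by $(\alpha_j,\alpha_{j-1})$. Using $1/m_{j-1}\le1/m_j\le2^{j-J}$, we get

$$
\log|\mathcal X_j|\lesssim M\big(\log(2+L)+j+2^{j-J}\tau\big),\qquad\log d_j\le n2^{J+j}.
$$

Therefore $\log(d_j|\mathcal X_j|)\lesssim2^j\big(M\log(2+L)+n2^J+M\tau2^{-J}\big)$, and (9) completes the proof. ∎

### A.3 A chain with an energy-independent budget

The second construction shows that, within a small parameter cube, all low-energy losses are nearly supported on one set of examples whose probability is proportional to $s$. It uses a maximum-volume basis, also called a barycentric spanner [AK04].

**Lemma 11.** *There is a chain with budget $\Gamma\lesssim nM+M\log(2+L)$.*

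*Proof.* Set $D=2^n$, $J=4n$ and $\mu=h_J/D^2=D^{-10}$. Cover $\Theta$ by $\lceil2L/\mu\rceil^M$ equal closed cubes. On each cube $B$, the operator $E_z$ varies by at most $\mu$. Denote the center of $B$ by $\alpha_B$.

*A common support.* Consider the compact set of states $\rho$ such that $(\rho,\alpha)\in\mathcal F_s$ for some $\alpha\in B$. Ignore $B$ if this set is empty. Otherwise, choose from it a basis $\rho_1,\dots,\rho_p$ of its real linear span with maximal absolute determinant, where $p\le D^2$. By Cramer's rule, every state in the set equals $\sum_ic_i\rho_i$ with $|c_i|\le1$. Choose $\beta_i\in B$ with $(\rho_i,\beta_i)\in\mathcal F_s$, and let

$$
Z_B=\Big\{z:\sum_i\ell_{(\rho_i,\beta_i)}(z)>D^2\mu\Big\}.
$$

Markov's inequality gives $\Pr[z\in Z_B]\le s/\mu$.

For $\theta=(\rho,\alpha)\in\mathcal F_s$, fix a cube $B$ containing $\alpha$, and define

$$
g_\theta(z)=\mathbf 1_{Z_B}(z)\operatorname{Tr}[\rho E_z(\alpha_B)].
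$$

On $Z_B$, we have $|\ell_\theta-g_\theta|\le\mu$. Outside $Z_B$,

$$
0\le\ell_\theta(z)\le\sum_i\ell_{(\rho_i,\alpha)}(z)\le\sum_i\big(\ell_{(\rho_i,\beta_i)}(z)+\mu\big)\le2D^2\mu.
$$

Consequently,

$$
\sup_z|\ell_\theta-g_\theta|\le2h_J,\qquad Pg_\theta\le s+\mu\Pr[z\in Z_B]\le2s.\tag{11}
$$

*Fine nets.* States lie in the unit ball of the trace norm on a real space of dimension $D^2$. By the volume bound, they are covered by $(9/h_j)^{D^2}$ sets of trace-norm diameter at most $h_j/2$. Take products of these sets with $\lceil4L/h_j\rceil^M$ equal parameter cubes, and choose one point of $\mathcal F_s$ from each product that meets $\mathcal F_s$. This gives a set $\mathcal N_j\subseteq\mathcal F_s$ such that each $\theta\in\mathcal F_s$ has an approximation $\theta_j\in\mathcal N_j$ with $\sup_z|\ell_\theta-\ell_{\theta_j}|\le h_j$. For $j\ge J$, both $D^2$ and $j$ are at most $2^{j/2}$, so

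$$
\log|\mathcal N_j|\lesssim M\log(2+L)+(M+D^2)j\lesssim2^jM\log(2+L).\tag{12}
$$

*The chain.* Write

$$
\ell_\theta=g_{\theta_J}+(\ell_{\theta_J}-g_{\theta_J})+\sum_{j>J}(\ell_{\theta_j}-\ell_{\theta_{j-1}}).
$$

Place the first term at level 1, with $X_1(z)=\mathbf 1_{Z_B}(z)E_z(\alpha_B)$, where $B$ and $\sigma_1$ are the cube and the state of $\theta_J$. Since $X_1^2\preceq X_1\preceq I$, (11) gives the bounds in (7). There is one such map per cube, so $\log(d_1|\mathcal X_1|)\lesssim nM+M\log(2+L)$. Use the zero map at levels $1<j<J$.

Place the remaining terms at levels $J,J+1,\dots$, as scalar functions with $d_j=1$. Each is a difference $a-b$ of nonnegative functions with $|a-b|\le5h_j$ and $P(a+b)\le3s$. Hence $P(a-b)^2\le15h_js$. The level-$J$ term is determined by $\theta_J$, and each later term by $(\theta_j,\theta_{j-1})$. Thus (12) bounds the sizes of these families. ∎

Lemma 6 follows by applying Lemma 9 to the better of the two chains.

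### A.4 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Put $u=\Lambda(s)+\log(1/\delta)\ge1$. For every $k\ge0$, apply Lemma 6 at level $s_k=\min\{1,2^ks\}$ with failure probability $\delta2^{-k-1}$. We have $\Lambda(s_k)+\log(2^{k+1}/\delta)\le2^{k+1}u$, and all energies are at most 1. So, with probability at least $1-\delta$, for every $k$ and every pair with $C\le2^ks$,

$$
|\widehat C-C|\lesssim2^k\left(\sqrt{\frac{su}N}+\frac uN\right)\le2^k\eta s\left(c_1^{-1/2}+c_1^{-1}\right).
$$

For large enough $c_1$, this gives $|\widehat C-C|\le2^{k-1}\eta s$. Given any pair, take the least $k\ge0$ with $C\le2^ks$. Then $2^{k-1}s\le C+s$, so $|\widehat C-C|\le\eta(C+s)$. This holds for all states and parameters, which is (5). ∎

*Proof of Corollary 2.* Apply Theorem 1 with $s=\gamma+\varepsilon$ and $\eta=\varepsilon/(8s)\le1/8$. If $\widehat C\le s$, then $C\le s+\eta(C+s)$, and hence $C\le2s$. Every pair with $\min\{C,\widehat C\}\le s$ therefore satisfies

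$$
|C-\widehat C|\le3\eta s\le\varepsilon/2.
$$

Together with (3), this proves the first assertion. If $C^\star\le\gamma$, apply the same estimate to a population minimizer to obtain $\min\widehat C\le C^\star+\varepsilon/2\le s$. Applying it once more, to an empirical minimizer, proves the second assertion. ∎

## Appendix B. A construction attaining the bound

We first build models that must place loss somewhere in each of $t$ groups of $K$ inputs. We then hide one input of reduced probability in each group. This second step follows the lower bounds for proper learning in [DS14, BHMZ20, HLZ24]. The new step is to make $t\log K$ as large as $\Lambda(s)$.

### B.1 Construction of the model

**Definition 12.** A *$(t,K)$-selector* is a family of orthogonal projectors $\Pi_{ij}(\alpha)$ on $n-1$ qubits, for $i\in[t]$ and $j\in[K]$, each $L$-Lipschitz in $\alpha$, with two properties.

- **(S1)** For every $v\in[K]^t$, there are $\alpha_v\in\Theta$ and a unit vector $\psi_v$ with $\Pi_{ij}(\alpha_v)\psi_v=\mathbf 1[j=v_i]\,\psi_v$ for all $i,j$.
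- **(S2)** For every $i$ and $\alpha$, there is a set of at least two indices $j$ whose projectors $\Pi_{ij}(\alpha)$ sum to $I$.

**Lemma 13.** *Let $n\ge2$, $M\le2^{n/4}$, $L\ge1$ and $0<s\le1/2$. There is a selector with $2\le K\le1/s$ and $t\log K\gtrsim\Lambda(s)$.*

*Proof.* We give one selector for each term of (4). The projectors act as the identity on unused qubits.

*The term $n$.* Take $t=n-1$ and $K=2$. Let $\Pi_{i1},\Pi_{i2}$ be the computational-basis projectors of qubit $i$, and let the $\psi_v$ be basis states.

*The term $M\log(2+L)$.* Let $b=\lfloor\log_2(1+L)\rfloor\ge1$. Label $2^b$ equally spaced points of $[-1,1]$, including the endpoints, by the strings in $\{1,2\}^b$. For $q\in[b]$, let $\vartheta_q$ equal $0$ or $\pi/2$ at each point, according as its $q$-th letter is 1 or 2, and interpolate linearly. The slopes have absolute value at most $\pi(2^b-1)/4\le L$.

For $i=(p,q)\in[M]\times[b]$, let $\Pi_{i1}(\alpha)$ project onto

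$$
\cos\vartheta_q(\alpha_p)|0\rangle+\sin\vartheta_q(\alpha_p)|1\rangle,
$$

and let $\Pi_{i2}=I-\Pi_{i1}$. These projectors are $L$-Lipschitz. Take $\psi_v=|0\rangle$, and let the $p$-th coordinate of $\alpha_v$ be the point labeled $(v_{(p,q)})_{q\in[b]}$. This is an $(Mb,2)$-selector.

*The mixed term.* Put $\tau=\log(1/s)$ and $\xi=\min\{\sqrt{nM\tau},nM\}$. If $\xi<144(n+M)$, the first two selectors suffice. Otherwise $n\ge144$, and we set

$$
g=\left\lfloor\frac\xi{144M}\right\rfloor,\quad t=\left\lfloor\frac n{144g}\right\rfloor,\quad k=\left\lfloor\frac{gM}t\right\rfloor,\quad b=2g+7,\quad a=\left\lfloor\frac{3n}8\right\rfloor,\quad K=2^k.
$$

Here $g,t\ge1$, because $144M\le\xi\le nM$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, and $b\le9g$, we obtain

$$
\frac\xi{288}\le gM\le\frac\xi{144},\qquad t\ge\frac{nM}{2\xi},\qquad tb\le\frac n{16}.
$$

It follows that $gM/t\ge g\xi/(2n)\ge72g$ and $gM/t\le\xi^2/(72nM)\le\tau$. Also $a-b\ge5n/16-1\ge n/4$. Therefore

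$$
k\ge b,\qquad K\le\frac1s,\qquad\frac\xi{576}\le tk\le gM,\qquad M\le2^{a-b},\qquad2a+tb\le n-1.\tag{13}
$$

It remains to construct a $(t,K)$-selector. We first achieve (S1) approximately, using quantum fingerprints [BCWW01] built from polynomial hashing with a shared seed.

Let $\mathbb F$ be the field with $2^a$ elements, and fix a surjective $\mathbb F_2$-linear map $T:\mathbb F\to\mathbb F_2^b$. Since $k-b\le gM\le aM$, there is a set $\mathcal P$ of $2^{k-b}$ polynomials over $\mathbb F$ of degree less than $M$. Identify $[K]$ with $\mathbb F_2^b\times\mathcal P$. For a seed $r=(r_1,r_2)\in\mathbb F^2$, define

$$
\varphi_r(c,p)=c+T\big(r_2\,p(r_1)\big).
$$

Distinct indices with the same polynomial never collide. Two distinct polynomials agree at fewer than $M$ values of $r_1$. For every other $r_1$, the collision probability over $r_2$ is $2^{-b}$. Thus any two distinct indices collide with probability at most $M2^{-a}+2^{-b}\le2^{1-b}$.

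On a seed register of $2a$ qubits and $t$ registers of $b$ qubits, set

$$
\psi_v=2^{-a}\sum_r|r\rangle|\varphi_r(v_1)\rangle\cdots|\varphi_r(v_t)\rangle,\qquad Q_{ij}=\sum_r|r\rangle\langle r|\otimes|\varphi_r(j)\rangle\langle\varphi_r(j)|_i.
$$

Then $Q_{iv_i}\psi_v=\psi_v$. For $j\ne v_i$, the quantity $\|Q_{ij}\psi_v\|^2$ is a collision probability, so $\|Q_{ij}\psi_v\|\le2^{-g-3}$.

We now use the parameters to remove these overlaps. If $j=v_i$ or $Q_{ij}\psi_v=0$, put $A_{ij}^v=0$. Otherwise write

$$
\psi_v=\cos\vartheta\,\chi+\sin\vartheta\,\phi,
$$

with unit vectors $\chi\in\ker Q_{ij}$ and $\phi\in\operatorname{ran}Q_{ij}$, and $0<\vartheta\le\arcsin2^{-g-3}\le2^{-g-2}$. Put

$$
A_{ij}^v=\vartheta\big(|\chi\rangle\langle\phi|-|\phi\rangle\langle\chi|\big).
$$

This operator is anti-Hermitian, has norm $\vartheta$, and satisfies $e^{A_{ij}^v}\psi_v=\chi$.

Divide $\Theta$ into $2^{gM}$ cubes of side $2^{1-g}$. By (13), we can assign a distinct center $\alpha_v$ to each $v\in[K]^t$. Define

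$$
w_v(\alpha)=\big(1-2^g\|\alpha-\alpha_v\|_\infty\big)_+,\qquad B_{ij}(\alpha)=\sum_vw_v(\alpha)A_{ij}^v,\qquad\Pi_{ij}(\alpha)=e^{-B_{ij}(\alpha)}Q_{ij}e^{B_{ij}(\alpha)}.
$$

At most one $w_v$ is nonzero at any point. Hence at most two terms contribute to $B_{ij}(\alpha)-B_{ij}(\beta)$, and $B_{ij}$ is Lipschitz with constant $2\cdot2^g\cdot2^{-g-2}=1/2$. The exponential is 1-Lipschitz on anti-Hermitian matrices, so $\Pi_{ij}$ is 1-Lipschitz. Property (S1) holds because $B_{ij}(\alpha_v)=A_{ij}^v$.

For (S2), fix $i$ and $\alpha$. If some $w_v(\alpha)$ is nonzero, let $p$ be the polynomial of $v_i$. Otherwise take any $p\in\mathcal P$. For all $2^b$ indices $j=(c,p)$ we have $B_{ij}(\alpha)=0$, since distinct indices with the same polynomial never collide. For these indices $\Pi_{ij}(\alpha)=Q_{ij}$. They sum to $I$, because $c\mapsto\varphi_r(c,p)$ is a bijection for each $r$.

The best of the three selectors proves the lemma. ∎

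A selector defines a Hamiltonian embedding model as follows. The inputs are the pairs $(i,j)$ and one further point $\perp$, with $\Pi_\perp=0$. All labels are $0$. Adding one readout qubit, with Pauli operator $X$, we set

$$
U(x,\alpha)=\Pi_x(\alpha)\otimes X+(I-\Pi_x(\alpha))\otimes I,\qquad O(y)=I\otimes|y\rangle\langle y|.
$$

Then

$$
E_x(\alpha)=\Pi_x(\alpha)\otimes|0\rangle\langle0|+(I-\Pi_x(\alpha))\otimes|1\rangle\langle1|
$$

satisfies (2). By (S2),

$$
\sum_jE_{(i,j)}(\alpha)\succeq I\qquad\text{for all }i,\alpha.\tag{14}
$$

By (S1), the loss of the pair $\theta_v=(\psi_v\otimes|0\rangle,\alpha_v)$ is the indicator of $\{(i,v_i):i\in[t]\}$. In particular, its risk equals its population energy.

### B.2 Proof of Theorem 3

Set $s=\gamma+8\varepsilon\le1/2$ and $\eta=8\varepsilon/s\in(0,1]$. Given a selector with $K\le1/s$, define for $v\in[K]^t$ the distribution

$$
\mathcal D_v(i,j)=\frac st\big(1-\eta\mathbf 1[j=v_i]\big),
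$$

with the remaining mass on $\perp$.

*Low energy requires guessing $v$.* For a pair $\theta$, put $F_i=\sum_j\ell_\theta(i,j)$, which is at least 1 by (14). Define

$$
p_i(j)=\frac{\ell_\theta(i,j)}{F_i},\qquad Y=1-\frac1t\sum_ip_i(v_i)\in[0,1].
$$

Under $\mathcal D_v$,

$$
C(\theta)\ge\frac st\sum_iF_i\big(1-\eta p_i(v_i)\big)\ge s-\eta s(1-Y)=\gamma+8\varepsilon Y.\tag{15}
$$

The pair $\theta_v$ has energy $\gamma$, so $C^\star=\gamma$. It suffices to show that, for some $v$, the learner's output has $Y>1/8$ with probability greater than $\delta$.

Since $\gamma+\varepsilon\ge s/8\ge s^4$, we have $\Lambda(\gamma+\varepsilon)\le2\Lambda(s)$. The hypothesis on $N$ then gives

$$
N\eta^2s\le64c_2\big(2\Lambda(s)+\log(1/\delta)\big).
$$

Take $t,K$ from Lemma 13. For small enough $c_2$, one of the following two cases holds.

*Case 1: $N\eta^2s\le\frac18t\log K$.* Use that selector, and choose $v$ uniformly. Fix $i$ and condition on all coordinates of $v$ other than $v_i$. Let $\mathcal Q$ be the average of $\mathcal D_v$ over $v_i$. For every value of $v_i$,

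$$
\chi^2(\mathcal D_v\|\mathcal Q)=\frac{\eta^2s}t\cdot\frac{1-1/K}{1-\eta/K}\le\frac{\eta^2s}t.
$$

Let $W_j$ be the likelihood ratio of $\mathcal D_v^{\otimes N}$ to $\mathcal Q^{\otimes N}$ when $v_i=j$. Write $\mathbb E_{\mathcal Q}$ for the expectation over $\mathcal Q^{\otimes N}$ and the learner's randomness. Then

$$
\mathbb E_{\mathcal Q}(W_j-1)^2\le e^{N\eta^2s/t}-1\le K^{1/8}-1\le\frac{K-1}8.
$$

By the Cauchy–Schwarz inequality and $\sum_jp_i(j)^2\le1$,

$$
\mathbb E\,p_i(v_i)=\frac1K+\frac1K\,\mathbb E_{\mathcal Q}\sum_j(W_j-1)p_i(j)\le\frac1K+\sqrt{\frac{K-1}{8K}}\le\frac34.
$$

The last step is an equality for $K=2$, and follows from $1/3+1/\sqrt8<3/4$ for $K\ge3$. Thus $\mathbb EY\ge1/4$, which implies $\Pr[Y>1/8]\ge1/7>\delta$. The same bound then holds for some fixed $v$.

*Case 2: $N\eta^2s<\frac1{12}\log(1/\delta)$.* Use the $(1,2)$-selector formed by the two basis projectors of one qubit. The two distributions have affinity

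$$
\sum_x\sqrt{\mathcal D_1(x)\mathcal D_2(x)}=1-s\big(1-\sqrt{1-\eta}\big)^2\ge1-\eta^2s\ge e^{-2\eta^2s}.
$$

The events $\{p_1(1)\le1/2\}$ and $\{p_1(2)\le1/2\}$ cover all outcomes. Le Cam's inequality $\sum\min\{p,q\}\ge\frac12(\sum\sqrt{pq})^2$, applied to the $N$-fold products, therefore gives

$$
\max_{v\in\{1,2\}}\Pr_v[Y\ge1/2]\ge\tfrac14e^{-4N\eta^2s}>\tfrac14\delta^{1/3}\ge\delta,
$$

where the last step uses $\delta\le1/8$. Together with (15), the two cases prove the first assertion.

*Zero training energy.* If $\gamma=0$, then $\eta=1$, and the points $(i,v_i)$ never occur in the training set. Consider the learner that returns $\theta_u$ for the lexicographically first $u$ such that no $(i,u_i)$ has been observed. Such a $u$ exists almost surely under every $\mathcal D_v$, and on other samples the output may be arbitrary. The returned state is a zero-energy ground state of $H_{\mathcal T}(\alpha_u)$, and its risk equals its population energy. Applying the first assertion to this learner proves the second. ∎

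## Appendix C. Commuting and shallow encodings

Corollary 2 was deduced from (3) and (5) alone, so it is enough to prove the corresponding versions of Theorem 1.

*Proof of Corollary 4.* The operators $E_z(\alpha)$ share an orthonormal eigenbasis. Each diagonal entry in this basis is a $[0,1]$-valued, $L$-Lipschitz function of $\alpha$. Regard it as a multiple of the identity on one qubit, and apply Theorem 1 with $n=1$ and failure probability $\delta$ divided by the number of diagonal entries. For one qubit, (4) is at most $1+M+M\log(2+L)$. A union bound over the $2^n$ entries gives (5) once $N\eta^2s$ is a large enough multiple of $n+M\log(2+L)+\log(1/\delta)$. ∎

*Proof of Corollary 5.* Let $\Lambda'$ denote (4) evaluated at $(k,m,L')$. Put $c=4c_1$, and assume that

$$
N\eta^2s\ge c\big(\Lambda'(s)+2\log(2/\delta)\big).
$$

Let $S_j$ be the least $s'\ge s$ for which the $j$-th term satisfies (5), for all $\alpha$, with $(\eta/2,s')$ in place of $(\eta,s)$. Such a value exists because $s'=\max\{s,2/\eta\}$ always works. Define $T_j=N\eta^2(S_j-s)/c$.

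For $x>0$, apply Theorem 1 to the $j$-th term at scale $s+cx/(N\eta^2)$ with failure probability $e^{-x}$. This gives $\Pr[T_j>x]\le e^{-x}$, and hence $\mathbb Ee^{T_j/2}\le2$. By convexity, with no need for independence among the $T_j$,

$$
\mathbb E\exp\Big(\tfrac12\sum_ja_jT_j\Big)\le2.
$$

So, with probability at least $1-\delta$, we have $\sum_ja_jT_j\le2\log(2/\delta)$, and therefore $\sum_ja_jS_j\le2s$. Averaging the inequalities for the individual terms gives, for all $\alpha$,

$$
\pm\big(H_{\mathcal T}(\alpha)-H_{\mathcal D}(\alpha)\big)\preceq\frac\eta2\big(H_{\mathcal D}(\alpha)+2sI\big)\preceq\eta\big(H_{\mathcal D}(\alpha)+sI\big).\qquad∎
$$
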